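# Simultaneous versus Sequential Replicator Dynamics for Multi-Standard Quadratic Problems: A Sharp Comparison of Local Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic form with non-negative entries and positive diagonal can be maximized locally over a product of $m$ simplices by simultaneous or by sequential replicator dynamics. We compare the spectral gaps of the two methods at local solutions which satisfy strict complementarity and the second-order sufficient condition. The sequential gap is at least $8/17$ times and at most $70\,m^{\alpha}$ times the simultaneous one, where $\alpha=\frac2\pi\arctan\frac14=0.1559\ldots$, whatever the dimensions and the order of the simplices. Neither the constant $8/17$ nor the exponent $\alpha$ can be improved uniformly in $m$, even for strictly concave box-constrained problems. For undamped sequential updates, the optimal constant and exponent are $4/5$ and $\frac2\pi\arctan\frac12$.

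# 1 Introduction

Multi-standard quadratic optimization problems (multi-StQPs) ask for the maximum of a quadratic form over a product of simplices. They include box-constrained QPs and the problems behind relaxation labelling. Bomze and Schachinger [4] proposed two monotone interior point methods for this class: one updates all simplices at once, the other updates them in turn. A sweep of either method costs essentially one matrix-vector product. So it is natural to ask by how much one can be faster than the other on the same instance. We answer this question for the local rate of linear convergence.

Let $\Delta_i\subset\mathbb R^{n_i}$ be standard simplices with $n_i\ge2$, let $\Lambda=\bigotimes_{i=1}^m\Delta_i\subset\mathbb R^M$, and consider

$$\max\left\{q(z)=z^\top Qz : z=(x^1,\dots,x^m)\in\Lambda\right\}. \tag{1}$$

Throughout, $Q$ is symmetric and non-negative with positive diagonal, as required by both methods. Its $n_i\times n_j$ blocks are denoted by $R_{ij}$. We write $I_i$ for the set of coordinates in block $i$, $i(k)$ for the block containing $k$, and put

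$$\lambda_i(z)=\sum_{j=1}^m(x^i)^\top R_{ij}x^j\,,\qquad b_i(z)=\sum_{j\ne i}(x^i)^\top R_{ij}x^j\,,$$

so that $0\le b_i<\lambda_i$ on $\Lambda$. A sweep $z\mapsto z^+$ of the *simultaneous dynamics* is

$$z_k^+=z_k\,\frac{(Qz)_k}{\lambda_i(z)}\,,\quad k\in I_i\,. \tag{2}$$

Fix $\sigma\in[0,1]$. A sweep of the *sequential dynamics* performs, for $i=1,\dots,m$,

$$z_k^+=z_k\,\frac{(Qz^{(i)})_k+\sigma b_i(z^{(i)})}{\lambda_i(z^{(i)})+\sigma b_i(z^{(i)})}\,,\quad k\in I_i\,, \tag{3}$$

where $z^{(i)}$ agrees with $z^+$ on the blocks $j<i$ and with $z$ on the others. For $\sigma=1$ this is the method analysed in [4, (19) and (21)]; see also Remark 3.2. For $\sigma=0$ it is the undamped Gauss–Seidel version of (2).

Let $\bar z\in\Lambda$ have support $S$. We call $\bar z$ a *regular local solution* of (1) if

$$(Q\bar z)_k=\lambda_{i(k)}(\bar z)\ \text{ for }k\in S\,,\qquad (Q\bar z)_k<\lambda_{i(k)}(\bar z)\ \text{ for }k\notin S\,,$$

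and $q$ is strictly concave on the face of $\Lambda$ generated by $S$. These are the KKT conditions with strict complementarity, together with the second-order sufficient condition.

At a fixed point, let $1-\gamma_{\rm sim}$ and $1-\gamma_{\rm seq}$ be the spectral radii of the Jacobians of (2) and (3), taken on the affine hull of $\Lambda$. These radii are the usual asymptotic convergence factors: a small *spectral gap* $\gamma>0$ means about $(\log 10)/\gamma$ sweeps per decimal digit. Put

$$\theta=\arctan\frac1{2+2\sigma}\,,\qquad \alpha=\frac{2\theta}{\pi}\,. \tag{4}$$

In Section 3 we prove that at every regular local solution

$$\sin2\theta\;\le\;\frac{\gamma_{\rm seq}}{\gamma_{\rm sim}}\;\le\;70\,m^{\alpha}\,. \tag{5}$$

Here $\sin 2\theta=8/17$ for $\sigma=1$, and $\sin2\theta=4/5$ for $\sigma=0$. Section 4 shows that the constant on the left and the exponent on the right are optimal as $m\to\infty$. It also shows that the largest possible effect of reordering the blocks on $\gamma_{\rm seq}$ is a factor $m^{\alpha+o(1)}$.

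The classical comparisons of Jacobi and Gauss–Seidel iterations need a sign pattern (Stein–Rosenberg) or a consistent ordering (Young); see [13]. Neither is available here. Results for general positive definite systems are discussed after Theorem 3.1.

# 2 Ascent and linearization

Both dynamics are well defined on $\Lambda$ and preserve supports, because $(Qz)_k\ge Q_{kk}z_k$. For a given point $z$ we abbreviate $W_{kl}=z_kQ_{kl}z_l\ge0$.

### 2.1 Ascent per sweep

We start with a global estimate, which also shows that (3) is monotone for every $\sigma\in[0,1]$. Let

$$\Phi_i(z)=\lambda_i(z)-\Big(\sum_{k\in I_i}z_k\sqrt{(Qz)_k}\Big)^2\,,\qquad \Phi=\sum_{i=1}^m\Phi_i\,.$$

Thus $\Phi_i(z)$ is the variance of $\sqrt{(Qz)_k}$ under the probability vector $x^i$.

**Theorem 2.1** *For all $z\in\Lambda$,*

*(a) a sweep of (2) satisfies $q(z^+)-q(z)\ge2\,\Phi(z)$;*

*(b) a sweep of (3) satisfies $q(z^+)-q(z)\ge\frac2{2+\sigma}\,\Phi(z)$.*

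*The fixed points of either dynamics are exactly the zeros of $\Phi$.*

**Proof.** All sums run over the support of $z$. Let $\psi(u)=u-1-\log u$, and note $\psi(u)\ge(\sqrt u-1)^2$. If each $z_k$ is multiplied by $r_k>0$, then $q$ increases by

$$\sum_{k,l}W_{kl}\,\psi(r_kr_l)+2\sum_kz_k(Qz)_k\log r_k\,. \tag{6}$$

With $p_k=(Qz)_k/\lambda_i(z)$, Jensen's inequality gives

$$\sum_{k\in I_i}z_k(Qz)_k\log p_k\ \ge\ -\lambda_i(z)\log\Big(\sum_{k\in I_i}z_k\sqrt{p_k}\Big)^2\ \ge\ \Phi_i(z)\,. \tag{7}$$

Taking $r_k=p_k$ proves (a).

In step $i$ of (3), the factors in block $i$ are $r_k=1-t+tp_k$, where $p_k$ is evaluated at $z^{(i)}$ and $\frac1{1+\sigma}\le t\le1$. Hence $\log r_k\ge t\log p_k$. Apply (6) and (7) at $z^{(i)}$, with factors one outside block $i$. In the first sum of (6), keep only the terms linking block $i$ to later blocks. Summation over $i$ yields

$$q(z^+)-q(z)\ge2X+\frac{2Y}{1+\sigma}\,,\quad X=\sum_{i(l)<i(k)}W_{kl}(\sqrt{r_l}-1)^2\,,\quad Y=\sum_i\Phi_i(z^{(i)})\,.$$

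For $k\in I_i$, the Euclidean triangle inequality gives

$$\Big(\sqrt{(Qz^{(i)})_k}-\sqrt{(Qz)_k}\Big)^2\le\sum_{l:\,i(l)<i}Q_{kl}z_l(\sqrt{r_l}-1)^2\,.$$

The points $z$ and $z^{(i)}$ share block $i$, and the standard deviation is a seminorm dominated by the $L^2$ norm. Therefore $\sqrt{\Phi(z)}\le\sqrt X+\sqrt Y$. By Cauchy–Schwarz, $\Phi(z)\le\frac{2+\sigma}2\big(2X+\frac{2Y}{1+\sigma}\big)$, which is (b).

Finally, if $\Phi(z)=0$, then all update factors on the support equal one. □

Part (a) follows the usual Jensen argument for the Baum–Eagon inequality [1]. The point of (b) is that its constant does not depend on $m$.

### 2.2 Linearization at a fixed point

Let $\bar z$ be a fixed point with support $S$, put $S_i=S\cap I_i$, and evaluate $\lambda_i$, $b_i$ and $W$ at $\bar z$. Define

$$\pi_k=\lambda_{i(k)}\bar z_k=\sum_lW_{kl}\quad(k\in S)\,,\qquad \delta_k=1-\frac{(Q\bar z)_k}{\lambda_{i(k)}}\le1\quad(k\notin S)\,.$$

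We write points of the face as $z_k=\bar z_k(1+v_k)$. Then $v$ is a real vector in

$$V=\Big\{v\in\mathbb C^S:\sum_{k\in S_i}\pi_kv_k=0\text{ for all }i\Big\}\,,\qquad\langle u,v\rangle=\sum_k\pi_ku_k\overline{v_k}\,.$$

The space $V$ is the orthogonal sum of its $m$ blocks. Define a self-adjoint operator $A$ on $V$ by

$$\langle Au,v\rangle=-\sum_{k,l}W_{kl}\,u_l\overline{v_k}\,,$$

so that $q(z)=q(\bar z)-\langle Av,v\rangle$. Hence $\bar z$ is a regular local solution if and only if $A\succ0$ and all $\delta_k>0$. Conditions on $A$ are void if $V=\{0\}$.

Split $A=D+L+L^*$, with $D$ block diagonal and $L$ strictly block lower triangular. Let $C$ act on block $i$ as multiplication by

$$c_i=1+\sigma b_i/\lambda_i\in[1,1+\sigma]\,,$$

and put $N=C+L$ and $K=I-N^{-1}A$. We denote the Frobenius norm by $\|\cdot\|_F$.

The angle (4) comes from part (b) of the next lemma, which combines the signs of the entries of $Q$ with concavity on the face.

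**Lemma 2.1** *For $v\in V$, let $d=\langle Dv,v\rangle$ and $\beta=\langle Lv,v\rangle$. Then*

*(a) $|d|+2|\beta|\le\|v\|^2$, and in particular $\|A\|\le1$ and $\|D\|\le1$;*

*(b) if $A\succeq0$, then $d+2(1+\sigma)|\beta|\le\langle Cv,v\rangle$;*

*(c) if $A\succeq0$, then $\|L\|_F^2\le m/2$.*

**Proof.** For $k\in S_i$ put $\pi_k'=\sum_{l\in S_i}W_{kl}$. From $2|v_kv_l|\le|v_k|^2+|v_l|^2$ we obtain

$$|d|\le\sum_k\pi'_k|v_k|^2\,,\qquad 2|\beta|\le\sum_k(\pi_k-\pi_k')|v_k|^2\,, \tag{8}$$

and (a) follows.

Now assume $A\succeq0$ and fix $i$. Let $R$ and $x$ be the restrictions of $R_{ii}$ and $\bar x^i$ to $S_i$, and let $e_k$ be the unit vectors. The form $-R$ is positive semidefinite on vectors with coordinate sum zero. So there are Euclidean vectors $\xi_k$ with $\xi_k^\top\xi_l=-(e_k-x)^\top R(e_l-x)$. Since $R_{kk}\ge0$ and $x^\top Rx=\lambda_i-b_i$,

$$|\xi_k|^2\le2(Rx)_k-(\lambda_i-b_i)\,. \tag{9}$$

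As $\sum_kx_kv_k=0$, the contribution of block $i$ to $d$ is

$$\Big|\sum_{k\in S_i}x_kv_k\xi_k\Big|^2\le\sum_{k\in S_i}x_k|v_k|^2|\xi_k|^2\le\sum_{k\in S_i}\Big[2\pi_k'-\Big(1-\frac{b_i}{\lambda_i}\Big)\pi_k\Big]|v_k|^2\,.$$

Sum over $i$ and add twice the second inequality of (8). This gives

$$d+4|\beta|\le\sum_k\Big(1+\frac{b_{i(k)}}{\lambda_{i(k)}}\Big)\pi_k|v_k|^2\,.$$

Averaging this inequality and (a) with weights $\sigma$ and $1-\sigma$ proves (b).

The trace of block $i$ of $D$ is at most the squared Frobenius norm of the map $v\mapsto\sum_kx_kv_k\xi_k$ on the whole weighted space $\mathbb C^{S_i}$. That squared norm is $\sum_kx_k|\xi_k|^2/\lambda_i$, which is at most one by (9). Since $0\preceq A\preceq I$, we conclude $2\|L\|_F^2\le\operatorname{trace}A^2\le\operatorname{trace}A\le m$. □

**Theorem 2.2** *Let $\bar z$ be a fixed point. Then*

*(a) the eigenvalues of the Jacobian of (2) are those of $I-A$ and the numbers $1-\delta_k$, $k\notin S$;*

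*(b) the eigenvalues of the Jacobian of (3) are those of $K$ and the numbers $1-\delta_k/c_{i(k)}$, $k\notin S$;*

*(c) each of the conditions $\gamma_{\rm sim}>0$ and $\gamma_{\rm seq}>0$ holds if and only if $\bar z$ is a regular local solution.*

**Proof.** For $k\notin S$, the differential of $z_k^+$ is $dz_k$ times the update factor at $\bar z$. This factor is $1-\delta_k$ for (2) and $1-\delta_k/c_{i(k)}$ for (3). So both Jacobians are block triangular, and it remains to linearize on the face. There,

$$(Qz)_k-\lambda_i(z)=-\lambda_i\,(Av)_k+O(\|v\|^2)\,,\quad k\in S_i\,,$$

because orthogonal projection onto $V$ subtracts block means. The linearization of (2) is therefore $v^+=v-Av$. That of (3) is $C(v^+-v)=-Lv^+-(D+L^*)v$, that is, $N(v^+-v)=-Av$. This proves (a), (b), and the part of (c) concerning $\gamma_{\rm sim}$.

The remaining part is the Ostrowski–Reich argument [13]. As $N+N^*-A=2C-D\succ0$, we have

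$$A-K^*AK=(N^{-1}A)^*(2C-D)(N^{-1}A)\,, \tag{10}$$

and the right-hand side is positive definite whenever $A$ is invertible. If $A\succ0$, then $K$ is a strict contraction in the norm defined by $A$. Conversely, if the spectral radius $\rho(K)$ is below one, then $A$ is invertible and $A=\sum_{t\ge0}(K^*)^t(A-K^*AK)K^t\succ0$. □

# 3 Comparison of the spectral gaps

By Theorem 2.2, at a regular local solution

$$\gamma_{\rm sim}=\min\Big\{\lambda_{\min}(A),\ \min_{k\notin S}\delta_k\Big\}\,,\qquad\gamma_{\rm seq}=\min\Big\{1-\rho(K),\ \min_{k\notin S}\frac{\delta_k}{c_{i(k)}}\Big\}\,, \tag{11}$$

where void terms are omitted.

### 3.1 The largest possible slow-down

**Theorem 3.1** *At every regular local solution, $\gamma_{\rm seq}\ge\sin(2\theta)\,\gamma_{\rm sim}$.*

**Proof.** The function $\kappa(c)=4c/(4c^2+1)$ decreases for $c\ge1$. It satisfies $\kappa(c)<1/c$ and $\kappa(1+\sigma)=\sin2\theta$. This settles the terms with $k\notin S$ in (11).

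Let $Kv=\mu v$ with $\|v\|=1$. Put $a=\langle Av,v\rangle$, $c=\langle Cv,v\rangle\in[1,1+\sigma]$, and let $d,\beta$ be as in Lemma 2.1. Then $a=d+2\operatorname{Re}\beta$ and $a=(1-\mu)(c+\beta)$. Consequently

$$|c+\beta|^2\,(1-|\mu|^2)=|c+\beta|^2-|c+\beta-a|^2=a\,(2c-d)\,. \tag{12}$$

Since $|\beta|\le(1-d)/2$ by Lemma 2.1(a),

$$1-|\mu|^2\ge f(a,d):=\frac{a\,(2c-d)}{c^2+c(a-d)+(1-d)^2/4}\,.$$

With $\gamma=\lambda_{\min}(A)$, both $a$ and $d$ lie in $[\gamma,1]$. On this square, $\partial f/\partial a$ and $\partial f/\partial d$ have the signs of

$$c(c-d)+\tfrac14(1-d)^2\ge0\qquad\text{and}\qquad c(c-a)+\tfrac14(1-d)(4c-d-1)\ge0\,,$$

respectively. Hence $1-|\mu|^2\ge f(\gamma,\gamma)$.

Write $\kappa=\kappa(c)$, so that $c^2+\frac14=c/\kappa$. Using $\kappa,\gamma\le1\le c$, we get

$$\begin{aligned}\kappa(2-\kappa\gamma)\Big(c^2+\frac{(1-\gamma)^2}4\Big)&=2c-\kappa\gamma\Big(c+\frac{(2-\kappa\gamma)(2-\gamma)}4\Big)\\&\le2c-\gamma\,\frac{4c^2+c}{4c^2+1}\ \le\ 2c-\gamma\,.\end{aligned}$$

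This says $f(\gamma,\gamma)\ge\kappa\gamma(2-\kappa\gamma)$. Thus $|\mu|\le1-\kappa\gamma\le1-\gamma\sin2\theta$. □

For general positive definite systems of order $n$, the estimates of Oswald [9] and Oswald and Zhou [10] for cyclic sweeps lose a factor of order $\log^2n$, and a logarithmic loss is unavoidable there. Sun and Ye [12] showed that cyclic exact coordinate minimization can be slower than the gradient method by a factor of order $n$. Theorem 3.1 excludes any loss growing with $m$ or $M$ for the replicator dynamics.

Local rates of other block methods on polyhedra and product domains are studied in [2, 3]. Simultaneous and sequential gradient steps are compared in [14] by expansion in the step size.

### 3.2 The largest possible speed-up

The operator $K$ need not be normal, so a single test vector does not bound its spectral radius from below. We use a resolvent estimate instead.

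**Lemma 3.1** *Let $0<\theta\le\pi/4$, $\alpha=2\theta/\pi$ and $m\ge1$. Let $A\succ0$ and $N=I+L$ be complex matrices of any order such that*

*(i) $\|L\|_F^2\le m/2$;*

*(ii) $\operatorname{Re}\langle Nv,v\rangle\ge3/4$ and $|\arg\langle Nv,v\rangle|\le\theta$ for all unit vectors $v$;*

*(iii) all eigenvalues $\zeta_j$ of $N^{-1}A$ satisfy $|\zeta_j|\ge1$.*

*Then*

$$\|A^{-1}\|\le\frac{8\,e^{1/4}}{3\sin\theta}\,(180\,m)^\alpha\,.$$

**Proof.** By (iii), $F(\zeta)=(A-\zeta N)^{-1}$ is holomorphic for $|\zeta|<1$. We first show

$$\|F(\zeta)\|\le e^{35m}\quad\text{for }|\zeta|\le\tfrac12\,. \tag{13}$$

By (ii), $\|(A+N)^{-1}\|\le4/3$. The matrix $T=(A+N)^{-1}N$ has eigenvalues $1/(1+\zeta_j)$, and

$$A-\zeta N=(A+N)\big(I-(1+\zeta)T\big)\,,\qquad T-(A+I)^{-1}=(A+N)^{-1}L\,(A+I)^{-1}A\,.$$

Since $(A+I)^{-1}$ is Hermitian, the second identity and (i) give $\|T-T^*\|_F^2\le32m/9$. In a Schur basis, write $T=T_0+T_1$ with $T_0$ diagonal and $T_1$ strictly triangular. Then $\|T_1\|_F^2\le\frac12\|T-T^*\|_F^2\le16m/9$.

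For $|\zeta|\le\frac12$, the diagonal matrix $E=I-(1+\zeta)T_0$ has entries $(\zeta_j-\zeta)/(1+\zeta_j)$ of modulus at least $1/4$. Therefore

$$I-(1+\zeta)T=E\,(I-Y)\,,\qquad Y=(1+\zeta)E^{-1}T_1\,,\qquad\|Y\|_F^2\le64m\,.$$

As $Y$ is strictly triangular, the singular values $s_1\ge\dots\ge s_n$ of $I-Y$ have product one and satisfy $\sum_js_j^2=n+\|Y\|_F^2$. Hence

$$s_n^{-2}=\prod_{j<n}s_j^2\le\exp\sum_{j<n}(s_j^2-1)\le e^{64m+1}\,.$$

So $\|F(\zeta)\|\le\frac{16}3e^{32m+1/2}$, which implies (13).

Next put $\eta=\frac12(180m)^{-\alpha}$ and consider the circular sector

$$\Omega=\left\{-\eta+re^{\mathrm i\varphi}:0\le r\le\tfrac12\,,\ |\varphi|\le\theta\right\}.$$

It contains $0$, and it lies in the disc $|\zeta|\le\frac12$ because $\eta\le\frac12\le\cos\theta$. Every point $\zeta$ on its two straight sides has distance at least $\eta\sin\theta$ from the sector $\{|\arg|\le\theta\}$. By (ii), the latter contains all quotients $\langle Av,v\rangle/\langle Nv,v\rangle$. Thus on the straight sides, for unit vectors $v$,

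$$|\langle(A-\zeta N)v,v\rangle|\ge\tfrac34\,\eta\sin\theta\,,\quad\text{whence}\quad\|F(\zeta)\|\le M_1:=\frac4{3\eta\sin\theta}\,.$$

The map $\zeta\mapsto(2(\zeta+\eta))^{1/\alpha}$ sends $\Omega$ onto the right half of the unit disc. So the bounded harmonic function

$$h(\zeta)=\frac4\pi\operatorname{Re}\arctan\big[(2(\zeta+\eta))^{1/\alpha}\big]$$

has boundary values $0$ on the straight sides and $1$ on the arc, except at the two ends of the arc. The function $\log\|F\|$ is subharmonic and bounded on $\Omega$, and $M_1\ge1$. The maximum principle, which permits finitely many exceptional boundary points for bounded functions [11], gives

$$\log\|F(0)\|\le\log M_1+35m\,h(0)\le\log M_1+\frac{35\cdot4}{180\,\pi}\le\log M_1+\frac14\,.$$

Since $F(0)=A^{-1}$, the assertion follows. □

**Theorem 3.2** *At every regular local solution, $\gamma_{\rm seq}\le70\,m^\alpha\,\gamma_{\rm sim}$.*

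**Proof.** If $\gamma_{\rm sim}=\delta_k$ for some $k\notin S$, then $\gamma_{\rm seq}\le\gamma_{\rm sim}$ by (11). So assume $\gamma_{\rm sim}=\lambda_{\min}(A)$. We apply Lemma 3.1, in an orthonormal basis of $V$, to

$$\tilde A=\gamma_{\rm seq}^{-1}\,C^{-1/2}AC^{-1/2}\,,\qquad\tilde N=I+C^{-1/2}LC^{-1/2}\,.$$

Condition (i) follows from Lemma 2.1(c) and $C\succeq I$. Condition (iii) holds because each eigenvalue $\mu$ of $K$ satisfies $|1-\mu|\ge1-|\mu|\ge\gamma_{\rm seq}$.

For (ii), take a unit vector $u$ and put $v=C^{-1/2}u$. Then $\langle Cv,v\rangle=1$ and $\langle\tilde Nu,u\rangle=1+\beta$. Lemma 2.1(b) reads $|\beta|\cot\theta\le1-d$, while $A\succ0$ gives $d\ge0$ and $\operatorname{Re}\beta\ge-d/2$. Hence

$$\operatorname{Re}(1+\beta)\ge1-d\ge|\operatorname{Im}\beta|\cot\theta\,,\qquad-\operatorname{Re}\beta\le\min\Big\{\frac d2,\frac{1-d}2\Big\}\le\frac14\,.$$

So the lemma applies. Since $\sin\theta\ge1/\sqrt{17}$ and $\alpha<0.296$, it yields $\|\tilde A^{-1}\|\le70\,m^\alpha$. Finally, $C\succeq I$ implies $\lambda_{\min}(A)\ge\gamma_{\rm seq}\,\lambda_{\min}(\tilde A)$. □

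**Remark 3.1** *Estimate (13) is of Carleman type and uses Henrici's departure from normality [8]. Combining such an estimate with a Phragmén–Lindelöf argument is a classical device for non-selfadjoint operators; see [6]. What is specific to multi-StQPs is Lemma 2.1. It supplies the angle, and it makes the bound depend on the number of simplices rather than on their dimensions.*

**Remark 3.2** *Formula (13) of [4], read literally, differs from (19) and (21) there: for $1<i<m$, it retains only the terms of $b_i$ with $j<i$. For this variant we still have $1\le c_i\le2$, so Lemma 2.1(b) holds with $\sigma=0$ on its left-hand side. The proofs above then give (5) with lower bound $8/17$ and exponent $\frac2\pi\arctan\frac12$. The optimality statements below refer to (3).*

# 4 Extremal box-constrained QPs

Let all $n_i=2$ and write $x^i=\frac12[1+y_i,\,1-y_i]^\top$ with $y\in[-1,1]^m$. Take real symmetric $m\times m$ matrices $A$ and $w$ with $w_{ij}>|A_{ij}|$ and $\sum_jw_{ij}=1$, and put

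$$R_{ij}=w_{ij}\begin{bmatrix}1&1\\1&1\end{bmatrix}-A_{ij}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}. \tag{14}$$

Then $Q$ has positive entries and $q=m-y^\top Ay$. The barycenter $y=0$ is a fixed point, with $\lambda_i=1$ and $c_i=1+\sigma(1-w_{ii})$. The $y_i$ are orthonormal coordinates on $V$, and the operator of Section 2.2 is the matrix $A$. If $A\succ0$, the problem is strictly concave and the barycenter is its regular solution.

We shall perturb a singular $A$. To first order, both gaps are then determined on its kernel.

**Lemma 4.1** *Let $(A_0,w)$ be as above, with $A_0\succeq0$ singular and non-zero, and let $N_0$ be the associated matrix $C+L$. Let the columns of the real $m\times r$ matrix $U$ form an orthonormal basis of $\ker A_0$, put $\hat N=U^\top N_0U$, and let $Z\succ0$ be a real $r\times r$ matrix. Then for the instances $(A_\varepsilon,w)$ with $A_\varepsilon=A_0+\varepsilon UZU^\top$,*

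$$\lim_{\varepsilon\searrow0}\frac{\gamma_{\rm seq}}{\gamma_{\rm sim}}=\frac{\min\{\operatorname{Re}\zeta:\det(Z-\zeta\hat N)=0\}}{\lambda_{\min}(Z)}\,.$$

**Proof.** For small $\varepsilon>0$, the pair $(A_\varepsilon,w)$ is admissible, $A_\varepsilon\succ0$, and $\gamma_{\rm sim}=\varepsilon\lambda_{\min}(Z)$. By Lemma 2.1(a), $\operatorname{Re}\langle N_0v,v\rangle>0$ for $v\ne0$, so $\hat N$ is invertible.

Let $A'\succ0$ be the restriction of $A_0$ to $(\ker A_0)^\perp$. Work in an orthonormal basis extending $U$, and divide the first $r$ rows by $\varepsilon$, respectively by $-\zeta$. This shows

$$\begin{aligned}\varepsilon^{-r}\det(A_\varepsilon-\varepsilon\zeta N_\varepsilon)&\to\det(Z-\zeta\hat N)\det A'&&\text{as }\varepsilon\to0\text{, locally uniformly in }\zeta\,,\\(-\zeta)^{-r}\det(A_0-\zeta N_0)&\to\det\hat N\,\det A'\ne0&&\text{as }\zeta\to0\,.\end{aligned}$$

By the first limit and Hurwitz's theorem, $K_\varepsilon=I-N_\varepsilon^{-1}A_\varepsilon$ has $r$ eigenvalues $1-\varepsilon\zeta_j+o(\varepsilon)$, where the $\zeta_j$ are the roots of $\det(Z-\zeta\hat N)$. By the second, the eigenvalue $1$ of $K_0$ has algebraic multiplicity exactly $r$.

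For any other eigenvalue $\mu$ of $K_0$, the number $a=(1-\mu)(c+\beta)$ is non-zero, hence positive, and (12) gives $|\mu|<1$. So the remaining eigenvalues of $K_\varepsilon$ stay in a disc of radius less than one. Therefore $\gamma_{\rm seq}=\varepsilon\min_j\operatorname{Re}\zeta_j+o(\varepsilon)$. □

**Theorem 4.1** *Fix $\sigma\in[0,1]$. Among strictly concave multi-StQPs with all $n_i=2$ and with an interior solution,*

*(a) the infimum of $\gamma_{\rm seq}/\gamma_{\rm sim}$, taken over all $m$, equals $\sin2\theta$;*

*(b) for every $0<\alpha'<\alpha$ and all sufficiently large $m$, there is an instance with $m$ blocks for which $\gamma_{\rm seq}/\gamma_{\rm sim}\ge m^{\alpha'}$;*

*(c) the instance in (b) can be chosen such that $\gamma_{\rm seq}/\gamma_{\rm sim}\le2$ for another order of its blocks.*

**Proof.** We first construct a matrix $A_0$ on whose kernel the angle $\theta$ is almost attained.

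For $p\ge3$, let $e=[1,\dots,1]^\top\in\mathbb R^p$. Let $\Gamma$ be the skew-symmetric circulant matrix with $\Gamma_{jl}=\frac1p\cot\frac{\pi(j-l)}p$ for $j\ne l$. For a $p$-th root of unity $\omega\ne1$ we have $\sum_{t=0}^{p-1}t\omega^t=p/(\omega-1)$. This gives

$$\Big(I-\frac1pee^\top-\mathrm i\Gamma\Big)_{jl}=\frac1p\sum_{t=0}^{p-1}\frac{2t}p\exp\frac{2\pi\mathrm i\,t(j-l)}p\,.$$

So this Hermitian matrix has the eigenvalues $2t/p$, and its kernel is spanned by $e$. Its real form

$$B=\Big(I-\frac1pee^\top\Big)\otimes I_2-\Gamma\otimes J_2\,,\qquad J_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$

is positive semidefinite with kernel $e\otimes\mathbb R^2$. We order its coordinates as $(1,1),(1,2),(2,1),(2,2),\dots$, and put

$$s_p=\frac2p\sum_{1\le t<p/2}\cot\frac{\pi t}p\,,\qquad h_p=\frac1p\sum_{j>l}\Gamma_{jl}=\frac1p\sum_{1\le t<p/2}\Big(1-\frac{2t}p\Big)\cot\frac{\pi t}p\,.$$

Every absolute row sum of $B$ equals $s_p+2-2/p$. The compression of the strictly lower triangular part of $B$ to $\ker B$ is $-\frac{p-1}{2p}I_2-h_pJ_2$. Comparison with the harmonic series gives $s_p\to\infty$, while $x\cot x\le1$ gives $0\le s_p-2h_p\le2/\pi$.

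Let $\eta=1/(s_p+3)$, $n\ge1$ and $m=2pn$, and define

$$A_0=\eta\,I_n\otimes B\,,\qquad w_{ij}=|(A_0)_{ij}|+\frac{\eta\,(1+2/p)}m\,.$$

The row sums of $w$ are one. Its diagonal entries are equal and at most $2\eta$. On the $2n$-dimensional kernel of $A_0$ we therefore obtain

$$\hat N=\nu\,(I-\tau J)\,,\qquad\nu=1+\sigma(1-w_{11})-\eta\,\frac{p-1}{2p}\,,\qquad\tau=\frac{\eta h_p}\nu\,, \tag{15}$$

where $J=I_n\otimes J_2$. Here $\frac56\le\nu\le2$. As $p\to\infty$, uniformly in $n$, we have $\nu\to1+\sigma$ and $\tau\to\tan\theta$.

To prove (a), take $Z=I$ in Lemma 4.1. Since $J$ has the eigenvalues $\pm\mathrm i$, the limit in that lemma is $1/(\nu(1+\tau^2))$. As $p\to\infty$, this tends to $\cos^2\theta/(1+\sigma)=\sin2\theta$. Together with Theorem 3.1, this establishes (a).

To prove (b), choose $\alpha''\in(\alpha',\alpha)$. Fix $p$ so large that $\tau\le1$ and $\chi:=\frac2\pi\arctan\tau\ge\alpha''$ for all $n$. Let $T$ be the real lower triangular $n\times n$ Toeplitz matrix formed from the Taylor coefficients of

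$$\phi(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^\chi\,.$$

Its only eigenvalue is $\phi(0)=1$. As $\chi<1$, the function $\phi$ belongs to the Hardy space $H^1$. Its boundary values are $|\cot(t/2)|^\chi\exp(\pm\mathrm i\arctan\tau)$, and

$$u^*Tu=\frac1{2\pi}\int_{-\pi}^\pi\phi(e^{\mathrm it})\,\Big|\sum_ju_je^{\mathrm ijt}\Big|^2dt\quad\text{for all }u\in\mathbb C^n\,.$$

Hence $H=\frac12(T+T^\top)\succ0$ and $|\operatorname{Im}u^*Tu|\le\tau\,u^*Hu$.

Now take all $u_j=n^{-1/2}$. For $|t|\le1/n$, the squared modulus in the integral is at least $4n/\pi^2$, and $|\cot(t/2)|\ge n$. It follows that

$$\|H\|\ge\frac4{\pi^3\sqrt2}\,n^\chi\ge\frac{n^{\alpha''}}{12}\,. \tag{16}$$

By the bound on $\operatorname{Im}u^*Tu$, we can write $H^{-1/2}TH^{-1/2}=I-\tau G$, where $G$ is real and skew-symmetric with $\|G\|\le1$. With $P=(I+G^2)^{1/2}$, the matrix

$$\begin{bmatrix}G&P\\-P&-G\end{bmatrix}$$

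is real and skew-symmetric with square $-I$. It is thus orthogonally similar to $J$. After a change of the basis $U$, we may assume that it is the matrix $J$ in (15).

Put $Z_s=\operatorname{Diag}(H^{-1},sI_n)$. As $s\to\infty$,

$$Z_s^{-1}(I-\tau J)\to\begin{bmatrix}H^{1/2}TH^{-1/2}&-\tau HP\\0&0\end{bmatrix}.$$

So $n$ roots of $\det(Z_s-\zeta\hat N)$ tend to $1/\nu$, and the other $n$ tend to infinity. Every root has the form $u^*Z_su/u^*\hat Nu$ and hence satisfies $|\arg\zeta|\le\pi/4$. The least real part of the roots therefore tends to $1/\nu$, while $\lambda_{\min}(Z_s)=1/\|H\|$ for large $s$.

Choose first $s$ large and then $\varepsilon$ small. Lemma 4.1 and (16) give an instance with $2pn$ blocks and

$$\gamma_{\rm seq}/\gamma_{\rm sim}\ge n^{\alpha''}/25\,.$$

For general $m$, take $n=\lfloor m/(2p)\rfloor$ and add uncoupled blocks of the form (14) with $w_{ii}=1$ and $A_{ii}=\frac12$. These contribute the eigenvalue $\frac12$ to both Jacobians, so they change neither gap if $\varepsilon$ is small. Since $p$ is fixed and $\alpha''>\alpha'$, assertion (b) follows.

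For (c), reorder each copy of $B$ so that all coordinates $(j,1)$ precede all coordinates $(j,2)$. This changes neither the $c_i$ nor $\gamma_{\rm sim}$. Because $e^\top\Gamma e=0$, the compression of the strictly lower triangular part of $B$ to its kernel becomes $-\frac{p-1}{2p}I_2$. Thus $\hat N=\nu I$, and for the same $Z_s$ the limit in Lemma 4.1 is $1/\nu<2$. It remains to take $\varepsilon$ small enough for both orders. □

**Corollary 4.1** *Consider all multi-StQPs with $m$ blocks, all their regular local solutions, and all pairs of orders of the blocks. The supremum of the quotient of the two sequential gaps is $m^{\alpha+o(1)}$ as $m\to\infty$.*

**Proof.** The gap $\gamma_{\rm sim}$ does not depend on the order, so (5) bounds the quotient by $70\,m^\alpha/\sin2\theta$. The lower bound follows from Theorem 4.1(b) and (c). □

The spectrum of the cotangent matrix is known; see Calogero and Perelomov [5]. Matrices of Hilbert type are the standard examples for logarithmic growth under triangular truncation, which is also the phenomenon behind [9]. The matrix $T$ is a discrete analogue of fractional integration.

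The case $\sigma=0$, $n_i=2$ has a meaning outside replicator dynamics. Every real $A\succ0$ with absolute row sums below one arises from (14) for a suitable $w$. The matrices $I-A$ and $I-(I+L)^{-1}A$ are then the iteration matrices of the gradient method and of the cyclic coordinate gradient method for $\frac12y^\top Ay$, both with unit step. On this class, the ratio of the cyclic gap to the gradient gap thus lies between $4/5$ and $70\,m^{0.2951\ldots}$, with optimal lower constant and optimal exponent. For a comparison of cyclic and randomized orders on a particular family of diagonally dominant matrices, see [7].

The speed-up in Theorem 4.1(b) concerns the asymptotic cost per digit, not the first digit. Indeed, let $v$ be a unit eigenvector of $A$ for $\gamma=\lambda_{\min}(A)$. By (10) and Cauchy–Schwarz, $|\langle AK^tv,v\rangle|\le\gamma$, so $\langle NK^tv,v\rangle$ changes by at most $\gamma$ per sweep. Since $\operatorname{Re}\langle Nv,v\rangle\ge3/4$ and $\|N\|\le3$, we get $\|K^tv\|\ge1/6$ for all $t\le1/(4\gamma)$.

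The factor $70$ in (5) has not been optimized, and the exact range of $\gamma_{\rm seq}/\gamma_{\rm sim}$ for a fixed $m\ge2$ is not determined here.
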